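# A Sharp Logarithmic Limit to Monotone Storage Placement in Distribution Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how far the monotonicity properties of loss-minimizing storage placement extend beyond loads with a common shape. We use the linearized branch-flow model of a single feeder with ideal storage. Normalized load profiles may differ by $\varepsilon$, measured by the storage capacity needed to absorb the difference. For $N$ loads of equal size, we prove that the optimal scaled capacity at the last bus is at most $\varepsilon(1+\frac12+\dots+\frac1{N-1})$ below that at any other bus, and we construct feeders showing that this bound is best possible. We also find the exact bound for unequal loads. The logarithmic growth persists when all resistances are equal. Hence, for every $\varepsilon>0$, the optimal capacity on a long enough uniform feeder can decline from its full value to zero towards the end. If loads and resistances may be very unequal, then for every fixed $\varepsilon>0$ the last bus can lose and regain its storage $2^{\Omega(N)}$ times as the budget grows.**

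## I. Introduction

Storage reduces line losses by flattening power flows, and its benefit depends on where it is installed. The theory of storage placement has followed two main lines. The first concerns the value of a placement: [3] expresses the marginal value of storage through nodal prices, and [4] gives conditions under which the value is submodular. The second concerns the form of the optimal placement. For instance, [5] identifies generator buses that never need storage, and [6] relates the best site for one large battery to the network topology.

For loss minimization on a feeder, Tang and Low [1] obtained three structural properties when all loads share one shape with a single peak and a single valley:

- Storage occupies a final segment of the feeder.
- The capacity per unit of load increases away from the substation.
- Every capacity increases with the budget.

In [2] they develop the spatial results for trees, again with a common shape. Both papers examine departures from their assumptions by simulation, and [1, Section V] asks for a quantitative description of the effect of deviations from the common shape. We are not aware of an earlier bound of this kind.

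This paper makes two contributions. First, we determine exactly how much the scaled capacity can fall between a bus and any final segment of the feeder when the shapes differ by at most $\varepsilon$. One might expect an error of order $\varepsilon$. Instead, the deviations of successive buses can accumulate, and the worst-case error is $\varepsilon$ times a harmonic sum. The upper bound holds for arbitrary shapes and resistances. The matching construction uses suitably chosen resistances, and a second construction comes within a constant factor on a uniform feeder.

Second, we show that the other natural extensions are false. A four-bus example has a gap in its storage segment, at a lightly loaded bus, under deviations of arbitrarily small amplitude. On feeders with widely varying loads and resistances, the last bus can alternate exponentially often between no storage and almost enough to flatten its own load.

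Our proofs use a test function known from the theory of total variation [7]. The exponential construction composes tent maps, as in [8]. Exponentially long solution paths are known for support vector machines [9] and the Lasso [10], but those constructions choose a data matrix freely. Here the quadratic form must come from a feeder, and all loads must have nearly the same shape.

## II. Problem Formulation

### A. Linear Network Model

We use the discrete linear network of [1, Theorem 3], which is based on the linearized DistFlow model [11]. The buses are $0,1,\dots,N$, with the substation at bus $0$. The line between buses $i-1$ and $i$ has resistance $r_i>0$. Time runs over the cycle $\mathbb T=\mathbb R/T\mathbb Z$.

### B. Load and Storage Model

The background injection at bus $i$ is $\alpha_ip_i(t)+\beta_i$. Here $\alpha_i>0$ is the *size* of the load, and its *shape* $p_i\in L^2(\mathbb T)$ has zero mean. In [1], all the $p_i$ coincide.

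Storage is lossless, has no power limit, and operates cyclically. A charging schedule is thus a zero-mean function $u$, and the capacity it requires is
$$\|u\|_s:=\max_t b(t)-\min_t b(t),\qquad b'=u .$$
We measure deviations in the same norm. The *spread* of the shapes is
$$\max_{i,j}\|p_i-p_j\|_s .$$
Since $\|u\|_s\le\frac12\int_{\mathbb T}|u|$, the spread is small if the deviations are low in amplitude, or bounded and brief.

### C. Optimal Placement and Sizing

The zero-mean part of the flow from bus $i$ towards the substation is
$$P_i=\sum_{j\ge i}(\alpha_jp_j-u_j),\qquad P_{N+1}=0. \tag{1}$$
The offsets $\beta_i$ only add a constant to the loss, so the placement problem is
$$\min_u\ \frac12\sum_{i=1}^N r_i\int_{\mathbb T}P_i^2\,dt\qquad\text{s.t.}\quad\sum_{i=1}^N\|u_i\|_s\le B_{\rm tot}. \tag{2}$$
Throughout, budgets satisfy $0<B_{\rm tot}<B_m:=\sum_i\alpha_i\|p_i\|_s$. The objective is strictly convex and its unconstrained minimizer is infeasible. Hence the solution $u^*$ is unique and uses the whole budget, and the optimal capacities are $B_i^*=\|u_i^*\|_s$. Define
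$$\gamma_i=\frac{B_i^*}{\alpha_i},\qquad A_i=\sum_{j\ge i}\alpha_j,\qquad \Gamma_i=\frac1{A_i}\sum_{j\ge i}B_j^* .$$
Thus $\gamma_i$ is the scaled capacity at bus $i$, and $\Gamma_i$ is its weighted average over buses $i,\dots,N$. In particular, $\Gamma_N=\gamma_N$.

## III. Limits of the Structural Properties

### A. Monotonicity Along the Feeder

The monotonicity in [1] gives $\gamma_i\le\Gamma_k$ for $i<k$. Our first two theorems determine what remains of this inequality when the shapes differ.

**Theorem 1 (Upper bound):** Suppose the spread is at most $\varepsilon$. Then for all resistances, all budgets, and all $1\le i<k\le N$,
$$\gamma_i-\Gamma_k\ \le\ \varepsilon\Big(1+\sum_{j=i+1}^{k-1}\frac{\alpha_j}{A_j}\Big)\ \le\ \varepsilon\Big(1+\ln\frac{A_{i+1}}{A_k}\Big). \tag{3}$$
For loads of equal size, $\gamma_i-\gamma_N\le\varepsilon\,(1+\frac12+\dots+\frac1{N-i})$.

**Theorem 2 (Matching lower bound):** Fix $\varepsilon>0$, $N\ge2$, and any sizes $\alpha_1,\dots,\alpha_N$. Let $c_1>\dots>c_N\ge0$ satisfy
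$$c_{j-1}-c_j<\varepsilon\,\alpha_j/A_j,\qquad j=2,\dots,N .$$
Then there exist resistances, shapes of spread less than $\varepsilon$, and a budget such that $\gamma_j=c_j$ for every $j$. Consequently, equality in the first inequality of (3) can be approached arbitrarily closely, for all pairs $i<k$ at once.

The scaled capacity can therefore *decrease* strictly along the whole feeder. The resistances in this construction vary widely, but the logarithmic growth does not depend on that.

**Theorem 3 (Uniform feeder):** Let $K\ge1$ be an integer, $N\ge3^{K+1}$, $T=2$, and $r_i=\alpha_i=1$ for all $i$. There exist shapes and a budget with the following properties.

1) Every shape takes only the values $\pm1$ and agrees with a common square wave outside a fraction $1/K$ of the cycle. The spread is at most $2/K$.

2) With $a=N+1-i$ denoting the position from the end,
$$B_i^*=\begin{cases}\frac1K\,\#\{1\le k\le K:\ 4\cdot3^{k-1}<a\},& a\le2\cdot3^K,\\[2pt] 0,& a>2\cdot 3^K.\end{cases}$$

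Moving away from the substation, the capacity is first zero. It then jumps to $1$, which is enough to flatten the square wave, and declines back to zero. With $\varepsilon=2/K$ and $N=3^{K+1}$, the decline equals $\frac\varepsilon2(\log_3N-1)$. This is asymptotically within a factor $2\ln3$ of Theorem 1.

The mechanism is a chain of small losses. A brief deviation at the edge of the charging window shortens that window. The buses downstream inherit the shorter window, although they do not share the deviation. A deviation at the new edge then shortens it again.

Theorem 1 also limits the extent of the effect. If the average over a final segment falls short of $\gamma_i$ by $D$, then that segment carries at most a fraction $e^{1-D/\varepsilon}$ of the load beyond bus $i$.

### B. The Threshold Property

The average $\Gamma_k$ in (3) cannot be replaced by $\gamma_k$ at an interior bus.

**Theorem 4 (A gap in the storage segment):** For every $0<\varepsilon\le\frac12$ there is a feeder with unit resistances and sizes $(3+4/\varepsilon,\,5,\,\varepsilon,\,1)$ with the following properties. Its shapes have spread $2\varepsilon$ and differ from a fixed single-peak shape by at most $\varepsilon$ at all times. Moreover,
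$$\gamma=\Big(0,0,\frac12,\frac{1-\varepsilon}2\Big)\ \text{ for }B_{\rm tot}=\frac12,\qquad \gamma=\Big(0,\frac25,0,1\Big)\ \text{ for }B_{\rm tot}=3 .$$

At bus 3, all three structural properties fail, by a margin in scaled capacity that does not shrink with $\varepsilon$. The budgets are also relatively small, since $B_m>4/\varepsilon$. The robustness to small deviations and small budgets observed in [1, Section IV-A] therefore cannot hold uniformly over feeders.

### C. Monotonicity in the Budget

Under the assumptions of [1], a bus that receives storage keeps it at all larger budgets. No positive bound on the spread preserves this property, even at the last bus.

**Theorem 5 (Exponentially many reversals):** Let $0<\varepsilon<1$, let $k\ge1$ be an integer, and set $N=2k+\lceil9/\varepsilon\rceil+1$. There exist resistances, sizes, shapes of spread at most $\varepsilon$ with $\|p_N\|_s\le1+\varepsilon$, and budgets $B^{(0)}<B^{(1)}<\dots<B^{(2^k)}$ such that
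$$\gamma_N\ge1-\varepsilon\ \text{ at }B^{(l)}\text{ for even }l,\qquad \gamma_N=0\ \text{ at }B^{(l)}\text{ for odd }l .$$

In this example the resistances grow geometrically and the last load is very small. The oscillation is large relative to that load, but not relative to the total budget.

## IV. Proofs

### A. Prices and a Test Function

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb T)$, $\mathbf 1_I$ for the indicator of $I$, and $x^\pm=\max(\pm x,0)$.

The solution of (2) is the projection of $(\alpha_ip_i)_i$ onto a closed convex set, in a Hilbert norm equivalent to that of $L^2$. Hence the capacities depend continuously on the shapes, and it suffices to prove Theorem 1 for step functions. All our examples also use step functions.

If the shapes are constant on the cells of a finite partition of $\mathbb T$ into intervals, then so is $u^*$. Indeed, averaging over the cells increases neither the loss nor $\|\cdot\|_s$. We may thus work in the finite-dimensional space of zero-mean step functions on a fixed partition.

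Let $V(\mu)$ be the total size of the downward jumps of $\mu$ around the cycle. Let $b$ be the antiderivative of $u$ with minimum zero. Summation by parts gives
$$\langle u,\mu\rangle=-\sum_t b(t)\big(\mu(t+)-\mu(t-)\big)\le\|u\|_sV(\mu). \tag{4}$$
Equality holds exactly when the device is empty at every upward jump of $\mu$ and full at every downward jump. We then call $u$ *aligned* with $\mu$. The proof of Lemma 2 exhibits a nonzero aligned schedule for every $\mu\ne0$, so $V$ is the dual norm of $\|\cdot\|_s$.

Define the *price* at bus $i$ by
$$\mu_i=\sum_{j\le i}r_jP_j,\qquad\mu_0=0 .$$
The following optimality condition is standard. It expresses the equalization of the marginal value of storage; compare [2], [3].

**Lemma 1:** For $\lambda>0$, a schedule $u$ minimizes the objective of (2) plus $\lambda\sum_i\|u_i\|_s$ if and only if
$$V(\mu_i)\le\lambda\quad\text{and}\quad\langle u_i,\mu_i\rangle=\lambda\|u_i\|_s\qquad\text{for all }i. \tag{5}$$
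If such a $u$ is nonzero, it solves (2) for $B_{\rm tot}=\sum_i\|u_i\|_s$, and this budget lies in $(0,B_m)$. Conversely, the solution of (2) satisfies (5) for some $\lambda>0$.

*Proof:* The gradient of the objective with respect to $u_i$ is $-\mu_i$, and (5) says that $\mu_i\in\lambda\,\partial\|u_i\|_s$. A penalized minimizer solves (2) at its own budget. If that budget were at least $B_m$, all flows and prices would vanish, and (5) would force $u=0$. For the converse, Slater's condition gives a multiplier $\lambda\ge0$, which is positive because the unconstrained minimizer is infeasible. ∎

At a bus with storage, (5) says that $V(\mu_i)=\lambda$ and that $u_i$ is aligned with $\mu_i$.

For $\mu\ne0$, call a maximal interval of constancy a *peak* if it is a local maximum, and a *valley* if it is a local minimum. Define
$$g=\sum_{\text{peaks }I}\frac{\mathbf 1_I}{|I|}-\sum_{\text{valleys }I}\frac{\mathbf 1_I}{|I|},\qquad W=\sum_{\text{peaks and valleys }I}\frac1{|I|},\qquad v_\mu=\frac gW .$$
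The function $g$ is the minimal subgradient of $V$ at $\mu$. The next lemma is a form of its eigenfunction property [7], which we prove directly.

**Lemma 2:** The function $v=v_\mu$ has the following properties.

1) $\langle v,u\rangle\le\|u\|_s$ for all $u$, with equality if $u$ is aligned with $\mu$.

2) $\langle v,\nu\rangle\le\langle v,\mu\rangle$ whenever $V(\nu)\le V(\mu)$.

*Proof:* Peaks and valleys alternate, so $g$ has zero mean and $V(g)=W$. Thus $V(v)=1$, and (4) gives the inequality in 1). An aligned schedule goes from empty to full across each peak, and from full to empty across each valley. Therefore $\langle g,u\rangle=W\|u\|_s$.

An antiderivative of $g$ rises from $0$ to $1$ across each peak, falls to $0$ across each valley, and is constant elsewhere. So $\|g\|_s=1$ and $g$ is aligned with $\mu$. It follows that $\langle g,\nu\rangle\le V(\nu)\le V(\mu)=\langle g,\mu\rangle$. ∎

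### B. Proof of Theorem 1

We first show that
$$\gamma_i\le\Gamma_{i+1}+\varepsilon\qquad(i<N). \tag{6}$$
This is trivial if $B_i^*=0$. Otherwise $V(\mu_i)=\lambda\ge V(\mu_{i\pm1})$. Let $v=v_{\mu_i}$. Since $r_jP_j=\mu_j-\mu_{j-1}$, Lemma 2(2) gives
$$\langle v,P_i\rangle\ge0\ge\langle v,P_{i+1}\rangle .$$
By Lemma 2(1) and (1),
$$B_i^*=\langle v,u_i^*\rangle=\langle v,\alpha_ip_i-P_i+P_{i+1}\rangle\le\alpha_i\langle v,p_i\rangle$$
and
$$\sum_{j>i}B_j^*\ge\sum_{j>i}\langle v,u_j^*\rangle=\sum_{j>i}\alpha_j\langle v,p_j\rangle-\langle v,P_{i+1}\rangle\ge\sum_{j>i}\alpha_j\langle v,p_j\rangle .$$
As $\langle v,p_i-p_j\rangle\le\varepsilon$, this proves (6).

Applying (6) at bus $j<N$ yields
$$\Gamma_j-\Gamma_{j+1}=\frac{\alpha_j}{A_j}(\gamma_j-\Gamma_{j+1})\le\varepsilon\frac{\alpha_j}{A_j}.$$
Summing over $i<j<k$ and adding (6) gives the first inequality of (3). The second follows from $\alpha_j/A_j\le\ln(A_j/A_{j+1})$. ∎

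### C. Proofs of Theorems 2 and 3

Let $Q=T/4$. In this subsection we specify each function on $(0,Q)$ and extend it by $\phi(-t)=\phi(t)$ and $\phi(t+2Q)=-\phi(t)$. The constant $1$ extends to a square wave, and
$$\|\phi\|_s=2\max_{0\le s\le Q}\Big|\int_0^s\phi\,\Big|. \tag{7}$$

**Lemma 3:** Let $\ell>0$. Suppose that on $(0,Q)$ every $\mu_i$ is nonincreasing with values in $[0,\ell]$, and that every $u_i$ is nonnegative and vanishes where $\mu_i<\ell$. Then (5) holds with $\lambda=2\ell$.

*Proof:* We have $V(\mu_i)=2\mu_i(0+)\le2\ell$. By (7), $\langle u_i,\mu_i\rangle=4\ell\int_0^Qu_i=2\ell\|u_i\|_s$. ∎

*Proof of Theorem 2:* Put $s_j=c_j/2$ and $Q=s_1$. Any other period can be obtained by the rescaling $\phi(t)\mapsto a\phi(at)$, which preserves $\|\cdot\|_s$. Let $C_j=(s_j,s_{j-1})$ for $2\le j\le N$, and $C_{N+1}=\varnothing$. For $\eta>0$, set
$$r_1=1,\qquad r_j=\frac{\eta\,r_{j-1}}{A_j+\eta}\quad(j\ge2).$$
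We prescribe the prices and schedules
$$\mu_j=\eta\big(1-r_j\mathbf 1_{(s_j,Q)}\big),\qquad u_j=\alpha_j\mathbf 1_{(0,s_j)} .$$
The corresponding flows $P_j=(\mu_j-\mu_{j-1})/r_j$ are
$$P_1=\eta,\qquad P_j=A_j\mathbf 1_{(s_{j-1},Q)}-\eta\mathbf 1_{C_j}\quad(j\ge2).$$
Define the shapes by $\alpha_jp_j=u_j+P_j-P_{j+1}$, so that (1) holds. Lemma 3 applies with $\ell=\eta$. Hence $u$ is optimal for its budget, and $\gamma_j=2s_j=c_j$.

It remains to bound the spread. Explicitly,
$$\alpha_1p_1=\alpha_1+\eta+\eta\mathbf 1_{C_2},\qquad \alpha_jp_j=\alpha_j-(A_j+\eta)\mathbf 1_{C_j}+\eta\mathbf 1_{C_{j+1}}\quad(j\ge2).$$
As $\eta\to0$, we have $p_1\to1$ and $p_j\to1-(A_j/\alpha_j)\mathbf 1_{C_j}$ uniformly. By hypothesis, $(A_j/\alpha_j)|C_j|<\varepsilon/2$. For the limiting shapes, every integral $\int_0^s(1-p_j)$ therefore lies in $[0,\varepsilon/2)$. By (7), the spread is less than $\varepsilon$ for small $\eta$.

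For the last assertion, take $c_{j-1}-c_j=\theta\varepsilon\alpha_j/A_j$ with $0<\theta<1$. Then
$$c_{k-1}-\Gamma_k=\frac1{A_k}\sum_{j\ge k}A_j(c_{j-1}-c_j)=\theta\varepsilon .$$
Adding $c_i-c_{k-1}$ shows that $\gamma_i-\Gamma_k$ equals $\theta$ times the first bound in (3). Let $\theta\to1$. ∎

*Proof of Theorem 3:* Here $Q=\frac12$. Index the buses by $a=N+1-i$, put $n=2\cdot3^K$, and let $C_k=(\frac{k-1}{2K},\frac k{2K})$ for $1\le k\le K$. On $C_k$, with $m=3^{k-1}$, we make the following choices:

- The shape of bus $a$ is $-1$ if $m<a\le3m$, and $+1$ otherwise.
- Its charging rate is $1$ if $4m<a\le n$, and $0$ otherwise.

Each shape is negative on at most one cell. Thus $\int_0^s(1-p_i)\in[0,1/K]$, and part 1) follows from (7). The schedules require exactly the capacities in part 2), so only optimality remains to be shown.

On $C_k$, the flow from bus $a$ towards the substation is
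$$F_k(a)=\begin{cases}a,&0\le a\le m,\\ 2m-a,&m\le a\le3m,\\ a-4m,&3m\le a\le4m,\\ 0,&4m\le a\le n,\\ a-n,&n\le a\le N.\end{cases}$$
The values with $a\le n$ sum to zero. The price at bus $a$ is therefore $\ell-D_k(a)$, where
$$\ell=\tfrac12(N-n)(N-n+1),\qquad D_k(a)=\sum_{1\le a'<a}F_k(a').$$
For $a>n$, this price lies in $[0,\ell]$ and does not depend on $k$. For $a\le n$ we have $0\le D_k(a)\le m^2\le\ell$, and $D_k(a)=0$ whenever the bus charges.

Finally, $D_k(a)\le D_{k+1}(a)$ for $k<K$ and $a\le n$. For $a>4m$ the left side is zero. For $a\le4m$ it suffices to compare the flows: $F_k(a)\le a=F_{k+1}(a)$ on $[0,2m]$, and $F_k\le0\le F_{k+1}$ on $[2m,4m]$. All prices are thus nonincreasing on $(0,Q)$, and Lemma 3 applies. ∎

### D. Proof of Theorem 4

Use four unit time slots, and let $f=(-1,0,0,1)$ and $g=(0,-1,1,0)$. The shapes are
$$p_1=f-\varepsilon g,\qquad p_2=p_3=f,\qquad p_4=f+\varepsilon g .$$
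Note that $\|f\|_s=\|g\|_s=\|f-g\|_s=1$. Write $[x,s]$ for $xf+sg$. If $|s|\le x$, then $V([x,s])=2(x+s^-)$. The schedule $f$ is aligned with $[x,s]$ when $s\ge0$, and $f-g$ is aligned with it when $s\le0$. All prices below satisfy $|s|\le x$.

For $B_{\rm tot}=\frac12$, take $u_1=u_2=0$, $u_3=\frac\varepsilon2(f-g)$ and $u_4=\frac{1-\varepsilon}2(f-g)$. Then
$$P_4=\tfrac{1+\varepsilon}2[1,1],\quad P_3=\tfrac{1+2\varepsilon}2[1,1],\quad P_2=P_3+[5,0],\quad P_1=P_2+[\alpha_1,-4-3\varepsilon].$$
The second coordinate of $\mu_i$ increases with $i$ and equals $-2+\varepsilon/2<0$ at $i=4$. Both nonzero schedules are therefore aligned, and $V(\mu_1)<V(\mu_2)=V(\mu_3)=V(\mu_4)$. Thus (5) holds.

For $B_{\rm tot}=3$, take $u_1=u_3=0$, $u_2=2(f-g)$ and $u_4=f$. Then
$$\mu_1=[\alpha_1+3+\varepsilon,\,-2-2\varepsilon],\qquad \mu_2=[\alpha_1+6+2\varepsilon,\,-\varepsilon],$$
$$\mu_3=[\alpha_1+6+3\varepsilon,\,0],\qquad \mu_4=[\alpha_1+6+3\varepsilon,\,\varepsilon].$$
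Now (5) holds with $\lambda=2(\alpha_1+6+3\varepsilon)$. ∎

### E. Proof of Theorem 5

We first reduce the feeder to a sequence of projections. The first $2k+2$ buses then create a small price jump that appears and disappears exponentially often. The remaining buses amplify its effect by shortening the charging window step by step.

*Step 1: Reduction to projections.* Let $\Pi_\lambda$ be the $L^2$ projection onto $\{V\le\lambda\}$. By duality, $\nu=\Pi_\lambda(\nu+\rho)$ if and only if $V(\nu)\le\lambda$ and $\langle\rho,\nu\rangle=\lambda\|\rho\|_s$. Given zero-mean step functions $q_1,\dots,q_N$, define the *states* and *residuals*
$$\nu_0=0,\qquad\nu_i=\Pi_\lambda(\nu_{i-1}+q_i),\qquad\rho_i=\nu_{i-1}+q_i-\nu_i .$$

Consider the feeder with $r_i=\delta^{-i}$ and $\alpha_ip_i=q_i/r_i$, and let $u$ be its penalized minimizer for $\lambda$. Condition (5) says that $\mu_i=\Pi_\lambda(\mu_i+r_iu_i)$. By (1),
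$$\mu_i+r_iu_i=\mu_{i-1}+q_i+\delta(\mu_{i+1}-\mu_i),\qquad\mu_{N+1}:=\mu_N .$$
The prices lie in the bounded set $\{V\le\lambda\}$, and $\Pi_\lambda$ is nonexpansive. Induction on $i$ therefore gives
$$\mu_i\to\nu_i,\qquad r_iu_i\to\rho_i\qquad(\delta\to0). \tag{8}$$

*Step 2: Folding.* Take $T=5$ with unit slots $(0,1),\dots,(4,5)$, and let $f=(0,1,0,-1,0)$. For $d\in\mathbb R^3$, let $\psi(\lambda,d)$ be the profile
$$(\lambda-d_1,\ \lambda,\ \lambda-d_2,\ 0,\ d_3)$$
minus its mean. The map $\psi$ is linear, and $f=\psi(2,(1,1,1))$. Put
$$M=\frac12\begin{pmatrix}3&1&-1\\1&3&-1\\-1&-1&3\end{pmatrix}.$$
Suppose that $\lambda\ge4$, $\kappa\ge2$, and $d=w+Mz$, where $d,z\in[0,2]^3$ and $d\cdot z=0$. We claim that
$$\Pi_\lambda\big(\psi(\lambda,w)+\kappa f\big)=\psi(\lambda,d). \tag{9}$$
To see this, let $B=\kappa+\frac12(z_1+z_2+z_3)$. At times $0,1,2,3,4$, the residual $\kappa f-\psi(0,Mz)$ has energy levels
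$$0,\quad z_1,\quad B-z_2,\quad B,\quad z_3,$$
all of which lie in $[0,B]$. At the same times, $\psi(\lambda,d)$ has jumps
$$\lambda-d_1-d_3,\quad d_1,\quad-d_2,\quad-(\lambda-d_2),\quad d_3 .$$
So $V(\psi(\lambda,d))=\lambda$, and $d\cdot z=0$ makes the residual aligned. This proves (9).

A bus with $q=\kappa f+\psi(0,c)$ thus adds a chosen constant vector $c$ to the coordinates of the state, and then applies the map $w\mapsto d$. We use three instances of $d=w+Mz$, each checked by multiplication. Row (a) is for $0\le x\le1$, and rows (b) and (c) are for $-1\le x\le1$.

| | $w$ | $z$ | $d$ |
|---|---|---|---|
| (a) | $(1+x,\ x-1,\ x-1)$ | $(0,\ 1-x,\ 1-x)$ | $(1+x,\ 0,\ 0)$ |
| (b) | $(x-\frac12,\ -\frac32,\ \frac32)$ | $(\frac{3x^-}4,\ 1-\frac{x^-}4,\ 0)$ | $(x^+,\ 0,\ 1-\frac{x^-}4)$ |
| (c) | $(x^+-1,\ 1,\ -1-\frac{x^-}4)$ | $(1-\frac{3x^+}4+\frac{x^-}{16},\ 0,\ 1-\frac{x^+}4+\frac{3x^-}{16})$ | $(0,\ 1-\frac{x^+}4-\frac{x^-}{16},\ 0)$ |

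Each row remains valid when coordinates 1 and 2 are exchanged throughout.

Fix $\kappa\ge3$ and let $\lambda=4+2x\in[4,6]$. For the first bus take $q_1=\kappa f+\psi(4,(1,-1,-1))$. It can be rewritten as
$$q_1=(\kappa-x)f+\psi\big(\lambda,(1+x,x-1,x-1)\big).$$
By (9) and row (a), the first state has coordinates $(\lambda/2-1,0,0)$.

Suppose now that the state has coordinates $(y(\lambda),0,0)$, where $y$ is continuous on $[4,6]$ with range $[a,a+L]$ and $0<L\le1$. Suppose also that $y$ alternates between its minimum and maximum at $2^l+1$ points. Put $x=y-a-4L/5$. Two buses implementing rows (b) and (c) produce $(0,\hat y,0)$, where
$$\hat y=1-x^+/4-x^-/16 .$$
This function has range $[1-L/20,\,1]$. It takes its minimum at each of the $2^l+1$ points. By the intermediate value theorem, it takes its maximum between any two consecutive ones. Hence it alternates at $2^{l+1}+1$ points.

Perform this operation $k$ times, exchanging coordinates 1 and 2 each time. If $k$ is odd, also exchange them at the first bus, so that the final signal is in coordinate 1. One more bus, with $z=0$, translates the state to
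$$\psi\big(\lambda,(\theta(\lambda),1,1)\big), \tag{10}$$
where $\theta$ alternates between $0$ and $\kappa_0:=20^{-k}$ at $2^k+1$ values of $\lambda$, beginning and ending with $0$. From now on we consider only these values.

*Step 3: Amplification.* Let $K=\lceil9/\varepsilon\rceil$, $h=1/K$, $t_j=1+jh$, $C_j=(t_{j-1},t_j)$, and $\kappa_j=10^{-j}\kappa_0$. Append $K-2$ buses with
$$q^{(j)}=\kappa_j\big(f+3\cdot\mathbf 1_{C_{j-1}}-3\cdot\mathbf 1_{C_j}\big),\qquad j=1,\dots,K-2,$$
and a last bus with
$$q_N=\kappa_{K-1}\big(f+3\cdot\mathbf 1_{(2-4h,\,2-2h)}-3\cdot\mathbf 1_{(2-2h,\,2)}\big).$$
There are now $N=2k+K+1$ buses.

*Case $\theta=0$.* The state (10) jumps up only at times $0$ and $4$, and down only at $2$ and $3$. The antiderivative of $q^{(j)}/\kappa_j$ equals $0$ at times $0$ and $4$, and $1$ at times $2$ and $3$. It stays in $[0,1]$, because its one extra local maximum has value $(j+2)h\le1$. Thus every $q^{(j)}$ is aligned with (10), and the state is unchanged up to bus $N-1$.

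The test function of this state is $v=\frac13\mathbf 1_{(0,2)}-\frac23\mathbf 1_{(3,4)}$. Lemma 2 gives
$$\|\rho_N\|_s\ge\langle v,q_N\rangle+\langle v,\nu_{N-1}-\nu_N\rangle\ge\langle v,q_N\rangle=\kappa_{K-1}. \tag{11}$$

*Case $\theta=\kappa_0$.* Let $\sigma_j=(t_j-1)/(3-t_j)\in(0,1)$. We claim that the residual of the $j$-th appended bus is the zero-mean function
$$\rho^{(j)}=\kappa_j\big((1+\sigma_j)\mathbf 1_{(t_j,2)}-(1-\sigma_j)\mathbf 1_{(3,4)}\big).$$
The function $(q^{(j)}-\rho^{(j)})/\kappa_j$ has the following jumps, which are added where times coincide.

| Time | $1$ | $t_{j-2}$ | $t_{j-1}$ | $t_j$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|
| Jump | $1$ | $3$ | $-6$ | $2-\sigma_j$ | $\sigma_j$ | $-\sigma_j$ | $\sigma_j$ |

Add $\sum_{l\le j}(q^{(l)}-\rho^{(l)})$ to (10). In the result, the jump at $t_l$ is at least $\kappa_l-6\kappa_{l+1}>0$ for $0\le l<j$. The jump at $t_j$ is at least $\kappa_j$, and the jump at time $2$ is at most $-1+\frac19$. The only downward jumps are therefore at times $2$ and $3$, and their sizes still sum to $\lambda$. All upward jumps lie in $[0,t_j]\cup\{4\}$.

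The schedule $\rho^{(j)}$ is empty on that set and full on $[2,3]$, so it is aligned. The claim follows by induction.

Now add $q_N$ to $\nu_{N-1}$. The jump at $t_{K-2}$ remains positive, since $\kappa_{K-2}>6\kappa_{K-1}$. The downward jumps are still only at times $2$ and $3$. The first shrinks by $2\kappa_{K-1}$ and the second grows by $\kappa_{K-1}$. Hence $\nu_N=\nu_{N-1}+q_N$, and
$$V(\nu_N)=\lambda-\kappa_{K-1}<\lambda. \tag{12}$$

*Step 4: Choice of parameters.* Take $p_i$ to be $q_i$ divided by its coefficient $\kappa$ or $\kappa_j$, and take $\alpha_i$ to be that coefficient divided by $r_i$. The translations in Step 2 do not depend on $\kappa$. For large $\kappa$ we therefore have $\|p_i-f\|_s\le3h$ for all $i<N$, and $\|p_N-f\|_s=6h$. The spread is at most $9h\le\varepsilon$, and $\|p_N\|_s\le1+\varepsilon$.

Next choose $\delta$ small, and apply (8) at the finitely many selected values of $\lambda$. Where $\theta=0$, (11) gives $\gamma_N=\|r_Nu_N\|_s/\kappa_{K-1}\ge1-\varepsilon$. Where $\theta=\kappa_0$, (12) gives $V(\mu_N)<\lambda$, and so $u_N=0$ by (4) and (5).

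Since $\rho_1\ne0$, each of these minimizers is nonzero. By Lemma 1, each solves (2) for a budget in $(0,B_m)$. Comparing the penalized objectives at two values of $\lambda$ shows that this budget is nonincreasing in $\lambda$. Consecutive selected values give different solutions, so by uniqueness they give different budgets. Listing them in order of decreasing $\lambda$ completes the proof. ∎

## V. Conclusion

For a linearized feeder with ideal storage, we have determined the exact worst-case decline in scaled capacity from a bus to a final segment when the load shapes differ by at most $\varepsilon$. For equal loads it is of order $\varepsilon\log N$, even when all resistances are equal. On general feeders, no positive bound on the spread guarantees the threshold property or monotonicity in the budget. All our examples perturb a step function with one peak and one valley. By continuity, this base shape can be smoothed to satisfy conditions C1 and C2 of [1], with the same spread and an arbitrarily small change in the capacities.

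Three questions remain open. The deviations in Theorems 2 and 3 are brief but not low in amplitude, and we do not know whether the logarithm survives when deviations are measured in the supremum norm. We also do not know the worst decline at a single interior bus when the loads are equal. Finally, it would be useful to know how many reversals in the budget are possible when resistances and load sizes are comparable.
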